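\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Condition}[Theorem]{Condition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Mi}{M^{\rm int}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\WF}{WF}

\title{Efficient Bayesian Inference for X-ray Transforms\\ with Conjugate Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on a compact Riemannian manifold $M$ is observed through a weighted geodesic X-ray transform $I_w$ in small Gaussian white noise. For simple $M$ and injective transforms, Monard, Nickl and Paternain showed that the information operator $I_w^*I_w$ is a bijection from $d_M^{-1/2}C^\infty(M)$ onto $C^\infty(M)$, where $d_M$ is the distance to the boundary, and they deduced a Bernstein--von Mises theorem. We extend both results to non-trapping manifolds with strictly convex boundary that have conjugate points. Simplicity is replaced by a measure-zero condition on Jacobi fields, which in dimensions $d\ge3$ holds for an open and dense set of such metrics. The condition cannot be omitted. In every dimension $d\ge3$ we construct a metric, and weights arbitrarily close to $1$, for which $I_w$ is injective and satisfies the sharp stability estimate, while the inversion theorem and the Bernstein--von Mises theorem both fail.
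\end{abstract}

\section{Introduction}

The Radon transform integrates a function over straight lines. In a heterogeneous medium, signals follow the geodesics $\gamma_{x,v}$ of a Riemannian manifold $(M,g)$ and may be absorbed on their way. This leads to the weighted X-ray transform
\begin{equation}\label{Iw}
I_wf(x,v)=\int_0^{\tau(x,v)}w\big(\gamma_{x,v}(t),\dot\gamma_{x,v}(t)\big)\,f(\gamma_{x,v}(t))\,dt ,
\end{equation}
where $\tau$ is the exit time. When the heterogeneity is strong, as it often is in seismic and acoustic imaging, rays form caustics, so that $M$ has conjugate points.

Suppose that $I_wf$ is measured in white noise. The optimal precision for estimating $\la f,\psi\ra$ is governed by the solution $\tilde\psi$ of the information equation $I_w^*I_w\tilde\psi=\psi$. Whether a Bayesian method attains this precision depends on the regularity of $\tilde\psi$. Monard, Nickl and Paternain \cite{MNP} solved the equation on \emph{simple} manifolds, which are non-trapping, have strictly convex boundary and have no conjugate points. They found that $\tilde\psi\in d_M^{-1/2}C^\infty(M)$ for smooth $\psi$, and obtained a Bernstein--von Mises theorem for Gaussian priors. The statistical argument was extended to general linear problems in \cite{GK} and to non-linear ones in \cite{MNP21}. Isomorphism theorems for other normal operators on disks were proved in \cite{MNP21,MMZ}, and forward mapping properties on manifolds with convex boundary in \cite{MM}; see the survey \cite{M23}. To our knowledge, all inversion theorems for $I_w^*I_w$ that hold up to the boundary exclude conjugate points.

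A good deal is known about injectivity and stability on non-simple manifolds. One may discard the geodesics with conjugate points if enough others remain \cite{SU08,FSU}. One may also use only short geodesics that are almost tangent to a convex foliation \cite{UV,PSUZ}. Both methods replace $I_w^*I_w$ by a more convenient operator. In the statistical problem there is no such freedom, since the operator is dictated by the likelihood. The full operator is studied in \cite{SU12,MSU,HU}, where conjugate points are shown to add Fourier integral operators to its pseudodifferential part. Closest to our work is that of Holman and Uhlmann \cite{HU}. They treat these terms as lower order errors when $d=\dim M\ge3$, all conjugate pairs have order one, and the associated canonical relation is a local canonical graph. The boundary value problem needed in \cite{MNP} is not solved in these papers.

We prove the inversion theorem and the Bernstein--von Mises theorem of \cite{MNP} under the condition that the conjugate points are \emph{thin} (Theorems \ref{inv} and \ref{bvm}). This means that each covector is conjugate to another one only along a null set of directions. No assumption is made on the number or order of the conjugate points, or on the type of the caustics. For $d\ge3$ the condition holds on an open dense set of non-trapping metrics with strictly convex boundary (Theorem \ref{gen}). We also show that these conclusions do not follow from injectivity and stability (Theorems \ref{convex} and \ref{fail}). If the conjugate points are not thin, a singularity can be passed around a cycle of lenses, with its frequency doubled at each step. The solution $\tilde\psi$ may then be singular although $\psi$ is smooth, and credible intervals may lose their coverage.

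The positive result rests on two observations. By strict convexity, the part of $I_w^*I_w$ that comes from conjugate points does not see the conormal bundle of $\p M$, which carries the singularity $d_M^{-1/2}$. By thinness, this part is compact on every Sobolev space, which we prove without using its structure as a Fourier integral operator. The remaining part is handled by Grubb's theory \cite{G}, following the idea of \cite{MNP}. Thinness resembles the measure-zero conditions on geodesic loops in spectral theory \cite{SZ}. The counterexample is modelled on the loss of global regularity on worm domains \cite{Ba,Ch}, and the device of fitting a weight to a prescribed function goes back to Boman \cite{Bo}.

Section \ref{results} states the results. The statistical theorems are proved in Section \ref{pstat} and the analytic ones in Section \ref{pxray}.

\section{Main results}\label{results}

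\subsection{Conjugate points and inversion of the information operator}\label{xray}

Throughout, $(M,g)$ is smooth, compact, connected and non-trapping, has strictly convex boundary, and has dimension $d\ge2$. We write $SM$ for the unit sphere bundle and $\p_+SM$ for the set of inward pointing unit vectors at $\p M$. The latter carries the measure $d\mu=|\la\nu,v\ra|\,dx\,dv$, where $\nu$ is the unit normal, and $L^2_\mu=L^2(\p_+SM,\mu)$. The function $d_M\in C^\infty(M)$ is positive in the interior $\Mi$ and equals the distance to $\p M$ near $\p M$. Vectors and covectors are identified by $g$. A \emph{weight} is a real function $w\in C^\infty(SM)$. With $I_w:L^2(M)\to L^2_\mu$ given by \eqref{Iw}, we put $N_w=I_w^*I_w$.

Embed $M$ in a closed manifold $(S,g)$ of the same dimension. Let $H^s(M)$ be the space of restrictions to $\Mi$ of elements of $H^s(S)$, and let $H^s_M$ be the space of elements of $H^s(S)$ supported in $M$. Then $H^s_M$ is dual to $H^{-s}(M)$ and contains $C_c^\infty(\Mi)$ densely. Since $d_M^{-1/2}\in L^p$ for all $p<2$, Sobolev embedding gives $d_M^{-1/2}C(M)\subset H^{-1/2}_M$. The H\"ormander spaces $H^{-1/2(s)}(M)$ are recalled in Section \ref{spaces}.

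For $(x,v)\in SM$ and $\xi\perp v$, let $J_{x,v,\xi}$ be the Jacobi field along $\gamma_{x,v}$ with $J(0)=0$ and $J'(0)=\xi$.

\begin{Definition}
For $x\in M$ and $0\ne\xi\in T_xM$ let
\[
Z(x,\xi)=\big\{v\in S_xM\cap\xi^\perp:\ J_{x,v,\xi}(t)=0\text{ for some }t\in[-\tau(x,-v),\tau(x,v)]\setminus\{0\}\big\}.
\]
We say that $M$ has \emph{thin conjugate points} if every $Z(x,\xi)$ has measure zero in the $(d-2)$-sphere $S_xM\cap\xi^\perp$.
\end{Definition}

On a simple manifold all these sets are empty. The observation is
\begin{equation}\label{model}
Y=I_wf+\eps\mathbb W,
\end{equation}
with $\mathbb W$ a Gaussian white noise in $L^2_\mu$. The submodel $t\mapsto f+tu$ has Fisher information $\eps^{-2}\|I_wu\|^2_{L^2_\mu}$. The Cram\'er--Rao bound for $\la f,\psi\ra$ is therefore $\eps^2\sigma^2_\psi$, where
\[
\sigma_\psi^2=\sup\big\{\la u,\psi\ra^2:\ u\in C_c^\infty(\Mi),\ \|I_wu\|_{L^2_\mu}\le1\big\}.
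\]

\begin{Theorem}\label{inv}
Let $M$ have thin conjugate points, let $w$ be a positive weight, and suppose that $I_w$ is injective on $C^\infty(M)$.

a) For every $s>-1$ the map $N_w:H^{-1/2(s)}(M)\to H^{s+1}(M)$ is a homeomorphism, and
\[
N_w:d_M^{-1/2}C^\infty(M)\to C^\infty(M)
\]
is a bijection.

b) There is $C>0$ such that
\begin{equation}\label{stab}
C^{-1}\|f\|_{H^{-1/2}}\le\|I_wf\|_{L^2_\mu}\le C\|f\|_{H^{-1/2}},\qquad f\in H^{-1/2}_M .
\end{equation}

c) The map $N_w:H^{-1/2}_M\to H^{1/2}(M)$ is an isomorphism. For $\psi\in L^2(M)$ we have $\sigma_\psi<\infty$ if and only if $\psi\in H^{1/2}(M)$, and then $\sigma_\psi=\|I_wN_w^{-1}\psi\|_{L^2_\mu}$.
\end{Theorem}

For simple $M$ this recovers \cite[Theorems 2.2 and 4.4]{MNP}; attenuations are discussed below. If injectivity is not assumed, the proof shows that the kernel of $I_w$ in $H_M^{-1/2}$ is a finite-dimensional space of smooth functions, and that $N_w$ maps $d_M^{-1/2}C^\infty(M)$ onto the smooth functions orthogonal to it.

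On surfaces, thinness is the same as simplicity. This is to be expected, because \eqref{stab} fails for $d=2$ and $w=1$ as soon as two interior points are conjugate \cite{MSU}. In higher dimensions thinness is the typical case.

\begin{Theorem}\label{gen}
Let $d\ge3$. Among the non-trapping metrics on $M$ with strictly convex boundary, those with thin conjugate points contain a set that is open and dense in the $C^\infty$ topology. The same is true within each conformal class.
\end{Theorem}

Next we consider manifolds with a strictly convex function, meaning a smooth function with positive definite Hessian. On these, injectivity for $d\ge3$ comes from \cite{UV,PSUZ}.

\begin{Theorem}\label{convex}
Let $d\ge3$.

a) If $M$ carries a strictly convex function, then parts b) and c) of Theorem \ref{inv} hold for every positive weight, whether or not the conjugate points are thin.

b) There is a metric on the closed unit ball $M\subset\R^d$, with $|x|^2$ strictly convex, such that the following holds for a $C^\infty$-dense set of positive weights $w$. For some $\psi\in C_c^\infty(\Mi)$, the solution $N_w^{-1}\psi\in H^{-1/2}_M$ is not smooth in $\Mi$. In particular part a) of Theorem \ref{inv} fails.
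\end{Theorem}

Thus, for $d\ge3$ and an open dense subset of the metrics admitting a strictly convex function, all conclusions of Theorem \ref{inv} hold for every positive weight, with no further hypothesis. This subset contains non-simple metrics: the metric in b) has interior conjugate points, and these persist under perturbation. The weights in b) can be taken arbitrarily close to $1$. We do not know whether there is such an example with $w\equiv1$, and we do not claim that thinness is necessary for a given weight.

The attenuated transform $I_a$, $a\in C^\infty(M)$, is \eqref{Iw} with the factor $\exp\int_0^ta(\gamma_{x,v}(s))\,ds$ in place of $w$. As a function on $SM$, this factor need not be smooth at vectors tangent to $\p M$. If we extend $a$ and start the integral at the boundary of a slightly larger manifold, we obtain a positive weight $w$ with
\begin{equation}\label{att}
I_w=e^{b}I_a,\qquad b\in C^\infty(\p_+SM).
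\end{equation}
Hence \eqref{stab} passes from $I_w$ to $I_a$, and so does part c), which follows from \eqref{stab} alone. If $a$ vanishes to infinite order at $\p M$, we may extend it by zero. Then $b=0$, and part a) applies to $I_a$ as well. This restriction on $a$ is necessary, even on the Euclidean disk.

\begin{Proposition}\label{flat}
Let $a\in C^\infty(M)$. Then $I_a^*I_a(d_M^{-1/2})\in C^\infty(M)$ if and only if $a$ vanishes to infinite order at $\p M$.
\end{Proposition}

Part a) of \cite[Theorem 2.2]{MNP} is stated for all $a\in C^\infty(M)$, and so needs a correction. Its proof works on a larger manifold, and is valid for the transform $e^bI_a$ in \eqref{att}. That statement is contained in Theorem \ref{inv}.

\subsection{Asymptotic normality of the posterior distribution and its mean}\label{stat}

We use the priors of \cite{MNP}. No condition on their concentration function is needed.

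\begin{Condition}\label{prior}
The prior $\Pi$ is the law of $d_M^{-1/2}F$, where $F$ is a centred Gaussian random element of $C(M)$ whose reproducing kernel Hilbert space (RKHS) contains $C^\infty(M)$.
\end{Condition}

Let $V_\Pi$ be the RKHS of $\Pi$, let $\bar f$ be the posterior mean in the model \eqref{model}, and let $P_{f_0}$ be the law of $Y$ when $f=f_0$. Put
\[
\hat\Psi=\la f_0,\psi\ra+\eps\la I_wN_w^{-1}\psi,\mathbb W\ra_{L^2_\mu}.
\]

\begin{Theorem}\label{bvm}
Assume Condition \ref{prior}, let $\psi\ne0$, and suppose that one of the following holds:
\begin{itemize}
\item[(i)] the hypotheses of Theorem \ref{inv} are satisfied, $\psi\in C^\infty(M)$ and $f_0\in H^{-1/2}_M$;
\item[(ii)] the hypotheses of Theorem \ref{inv} or of Theorem \ref{convex}a) are satisfied, $\psi\in H^{1/2}(M)$ and $f_0\in V_\Pi$.
\end{itemize}
Then, as $\eps\to0$, in $P_{f_0}$-probability,
\[
\Big\|\mathcal L\big(\eps^{-1}(\la f,\psi\ra-\hat\Psi)\,\big|\,Y\big)-\mathcal N(0,\sigma_\psi^2)\Big\|_{TV}\to0
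\quad\text{and}\quad
\eps^{-1}\big(\la\bar f,\psi\ra-\hat\Psi\big)\to0 .
\]
In particular $\eps^{-1}\la\bar f-f_0,\psi\ra$ converges in law to $\mathcal N(0,\sigma^2_\psi)$. Case (ii) also holds with $I_a$ in place of the transform $I_w$ of \eqref{att}, for any $a\in C^\infty(M)$.
\end{Theorem}

It follows that credible intervals for $\la f,\psi\ra$ centred at $\la\bar f,\psi\ra$ have asymptotically exact coverage and efficient length. In case (i), thinness cannot be replaced by the stability estimate \eqref{stab}.

\begin{Theorem}\label{fail}
Let $(M,g)$, $w$ and $\psi$ be as in Theorem \ref{convex}b), so that \eqref{stab} holds and $\sigma_\psi<\infty$. Let $F$ in Condition \ref{prior} be a Mat\'ern process with RKHS $H^\alpha(M)$. For every sufficiently large $\alpha$ there is $f_0\in C(M)$ such that
\[
\limsup_{\eps\to0}\ \eps^{-1}\big|E_{f_0}\la\bar f-f_0,\psi\ra\big|=\infty .
\]
Along a sequence $\eps\to0$, the coverage of the centred credible interval of any fixed level tends to zero.
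\end{Theorem}

\section{Proofs for Section \ref{stat}}\label{pstat}

\subsection{Proof of Theorem \ref{bvm}}

Given the results of Section \ref{xray}, this is a conjugacy calculation of the kind used in \cite{KVV}. Write $I=I_w$, $N=N_w$, $\tilde\psi=N^{-1}\psi$ and $h=I\tilde\psi$. Then $\la f,\psi\ra=\la If,h\ra$ for $f\in H_M^{-1/2}$, $\|h\|=\sigma_\psi$, and $\hat\Psi=\la Y,h\ra$. Let $A:V_\Pi\to L^2_\mu$ be the restriction of $I$. Under the prior, $If$ is centred Gaussian with covariance $AA^*$. Put $R_\eps=\eps^2(AA^*+\eps^2)^{-1}$. Gaussian conditioning gives
\[
\la f,\psi\ra\,|\,Y\sim\mathcal N\big(\la Y,h-R_\eps h\ra,\ \eps^2\la h,h-R_\eps h\ra\big).
\]
Thus $\eps^{-1}(\la f,\psi\ra-\hat\Psi)$ has a normal posterior law, with variance $\sigma_\psi^2-\la h,R_\eps h\ra$ and mean
\begin{equation}\label{mean}
\eps^{-1}\big(\la\bar f,\psi\ra-\hat\Psi\big)=-\eps^{-1}\la If_0,R_\eps h\ra-\la\mathbb W,R_\eps h\ra .
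\end{equation}

Since $V_\Pi\supset C_c^\infty(\Mi)$ is dense in $H^{-1/2}_M$, the vector $h$ lies in the closure of the range of $A$. Hence $R_\eps h\to0$. For $u\in V_\Pi$, let $\pi_u$ be the spectral measure of $A^*A$ at $u$. By dominated convergence,
\begin{equation}\label{spec}
\|\eps^{-1}R_\eps Au\|^2=\int\frac{\eps^2\lambda}{(\lambda+\eps^2)^2}\,d\pi_u(\lambda)\to0 .
\end{equation}
In case (i), Theorem \ref{inv}a) gives $\tilde\psi\in d_M^{-1/2}C^\infty(M)\subset V_\Pi$, and we apply \eqref{spec} to $u=\tilde\psi$. In case (ii) we apply it to $u=f_0$. In both cases \eqref{mean} tends to zero in probability and the variance tends to $\sigma_\psi^2>0$, which proves the theorem. Case (ii) used only \eqref{stab} and its consequence c), so it holds for $I_a$ too.\qed

\subsection{Proof of Theorem \ref{fail}}

We keep the notation above and choose $\varphi\in C_c^\infty(\Mi)$ such that $\varphi\tilde\psi$ is not smooth. Let $u_\eps=A^*(AA^*+\eps^2)^{-1}h$. Then $Iu_\eps=h-R_\eps h$ and $\|u_\eps\|_{V_\Pi}\le\|h\|/(2\eps)$. By \eqref{mean},
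\[
\eps^{-1}E_{f_0}\la\bar f-f_0,\psi\ra=-\eps^{-1}\la f_0,\psi-Nu_\eps\ra .
\]
Suppose that this is bounded as $\eps\to0$ for every $f_0\in C(M)$. The uniform boundedness principle gives $\|\psi-Nu_\eps\|_{L^1}\le C\eps$ for $\eps\le1$.

By Proposition \ref{split} below and the closed graph theorem, $u\mapsto N(d_M^{-1/2}u)$ is continuous on $C^\infty(M)$. For large $\alpha$ it is therefore bounded from $H^\alpha(M)$ to $H^{3d+2}(M)$, so that $\|\psi-Nu_\eps\|_{H^{3d+2}}\le C/\eps$. Interpolation with $H^{-d}(M)\supset L^1(M)$ yields $\|\psi-Nu_\eps\|_{H^{1/2}}\le C\eps^{1/2}$, and hence $\|\tilde\psi-u_\eps\|_{H^{-1/2}}\le C\eps^{1/2}$. Since also $\|\varphi u_\eps\|_{H^\alpha}\le C/\eps$, we obtain
\[
|\widehat{\varphi\tilde\psi}(\xi)|\le C\big(\eps^{1/2}|\xi|^{1/2}+\eps^{-1}|\xi|^{-\alpha}\big),\qquad|\xi|\ge1 .
\]
The choice $\eps=|\xi|^{-\alpha/2}$ gives the decay $O(|\xi|^{1/2-\alpha/4})$. This is false for large $\alpha$, because $\varphi\tilde\psi$ is not smooth.

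The statement on coverage follows, since the credible interval has length $O(\eps)$ and $\la\bar f,\psi\ra$ has standard deviation at most $\eps\sigma_\psi$.\qed

\section{Proofs for Section \ref{xray}}\label{pxray}

\subsection{The setting and a local calculus}

Let $M_1\subset S$ be $M$ together with a thin outer collar, and let $U$ be its interior. The hypersurfaces parallel to $\p M$ in the collar are strictly convex. Hence $M_1$ is non-trapping with strictly convex boundary, and a geodesic of $M_1$ that leaves $M$ does not return. Let $\G$ be the interior of $\p_+SM_1$. The geodesic flow $\phi_t$ gives coordinates $(z,t)$ on $SU$, with $z\in\G$, in which the Liouville measure is $d\mu(z)\,dt$. We write $x(z,t)$ for the base point. The geodesics that meet $M$ form a compact subset of $\G$, which is identified with $\p_+SM$ by a map preserving $\mu$.

For real $\beta\in C_c^\infty(SU)$ put
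\[
I_\beta f(z)=\int\beta(z,t)f(x(z,t))\,dt,\qquad I_\beta^*h(x)=\int_{S_xU}\beta(x,v)\,h(z(x,v))\,dv .
\]
Both operators extend to distributions. Sobolev norms on $\G$ are always taken on a fixed compact subset. We extend each weight $w$ to an element of $C_c^\infty(SU)$ and functions on $M$ by zero. Then $N_w=r_MI_w^*I_w$, where $r_M$ is restriction to $\Mi$.

For $(x,v)=(z,t)\in SU$ and $0\ne\xi\perp v$, define $\kappa(x,v,\xi)=(\p_zx)^T\xi\in T_z^*\G$. This covector is non-zero because $(z,t)\mapsto x$ is a submersion. The rules for pull-back and push-forward of wave front sets give
\begin{equation}\label{wf}
\begin{split}
\WF(I_\beta f)&\subset\{\kappa(x,v,\xi):(x,v)\in\supp\beta,\ \xi\perp v,\ (x,\xi)\in\WF(f)\},\\
\WF(I^*_\beta h)&\subset\{(x,\xi):\kappa(x,v,\xi)\in\WF(h)\text{ for some }v\perp\xi\text{ with }(x,v)\in\supp\beta\}.
\end{split}
\end{equation}
The link with conjugate points is well known \cite{MSU,HU}.

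\begin{Lemma}\label{jac}
If $\kappa(x,v,\xi)=\kappa(y,u,\eta)$, then $(y,u)=\phi_t(x,v)$ with $J_{x,v,\xi}(t)=0$.
\end{Lemma}

\begin{proof}
Tangent vectors to $\G$ at $z$ are Jacobi fields $X$ along the geodesic $z$, and their normal parts exhaust the normal Jacobi fields. The value of $\kappa(x,v,\xi)$ on $X$ is the constant Wronskian $\la J',X\ra-\la J,X'\ra$, where $J=J_{x,v,\xi}$. The Wronskian is non-degenerate. So $J_{x,v,\xi}$ and $J_{y,u,\eta}$ are the same field along $z$.
\end{proof}

Fix $\delta>0$, small in terms of a finite atlas of $S$ and such that $4\delta$ is less than the injectivity radius. Call $\beta$ \emph{local} if it is supported in a box $\{z\in\G',\ |t-t_0|\le\delta\}$, with $\G'$ open, that projects into one chart. Every $\beta$ is a finite sum of local ones. The next lemma is a form of Guillemin's composition theorem \cite{Gu}. We include a direct proof.

\begin{Lemma}\label{egorov}
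Let $\beta$ be local and let $R$ be a properly supported classical pseudodifferential operator ($\Psi$DO) of order $m$ on $\G$, with principal symbol $\sigma_R$. Then $I_\beta^*RI_\beta$ is a classical $\Psi$DO of order $m-1$ with principal symbol
\begin{equation}\label{symbol}
\frac{2\pi}{|\xi|}\int_{S_xU\cap\xi^\perp}\beta(x,v)^2\,\sigma_R(\kappa(x,v,\xi))\,dv .
\end{equation}
Consequently $I_\beta$ and $I_\beta^*$ are bounded from $H^s$ to $H^{s+1/2}$ for all $s\in\R$ and all $\beta\in C_c^\infty(SU)$.
\end{Lemma}

\begin{proof}
In the chart,
\[
I_\beta f(z)=(2\pi)^{-d}\iint e^{ix(z,t)\cdot\xi}\beta(z,t)\hat f(\xi)\,dt\,d\xi .
\]
Insert a symbol $\chi(z,t,\xi)$ of order zero that is supported in a narrow conic neighbourhood of $\{\p_tx\cdot\xi=0\}$ and, for large $\xi$, equals $1$ in a smaller one. Integration by parts in $t$ shows that the error is smoothing. On the support of $\beta\chi$ we have $\p_zx\cdot\xi\ne0$. By stationary phase,
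\[
R\big(e^{ix(\cdot,t)\cdot\xi}\beta\chi\big)(z)=e^{ix(z,t)\cdot\xi}\,b(z,t,\xi),\qquad z\in\G',
\]
where $b$ is a classical symbol of order $m$. Its leading term is $\sigma_R(z,\p_zx\cdot\xi)\beta\chi$, and it has order $-\infty$ off the support of $\beta\chi$. Up to a smoothing operator, $I_\beta^*RI_\beta$ is thus the left quantisation of
\begin{equation}\label{osc}
p(x,\xi)=\int_{S_xU}\int_{|t|\le2\delta}\beta(x,v)\,b(\phi_t(x,v),\xi)\,e^{i(\gamma_{x,v}(t)-x)\cdot\xi}\,dt\,dv .
\end{equation}
The phase equals $|\xi|\,t\,y$, where $y=v\cdot\xi/|\xi|+O(t)$ is smooth. As $\delta$ is small, $y$ can be used as one of the coordinates on $S_xU$ near $\xi^\perp$, and the other directions contribute a symbol of order $-\infty$. Stationary phase in $(t,y)$ shows that $p$ is classical with leading term \eqref{symbol}.

Taking $R=\Lambda^*\Lambda$, with $\Lambda$ elliptic of order $s+1/2$, gives the bound for $I_\beta$. The bound for $I_\beta^*$ follows by duality.
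\end{proof}

\begin{Lemma}\label{visible}
Let $u$ be a distribution supported in $M$ with $I_wu\in H^{s+1/2}$, and let $(x,v)\in SM$ with $w(x,v)\ne0$. Suppose that $u$ is in $H^s$ near $\gamma_{x,v}(t)$ for every time $t\ne0$ of the maximal geodesic in $U$. Then $u$ is microlocally in $H^s$ at $(x,\xi)$ for all $\xi\perp v$.
\end{Lemma}

\begin{proof}
Write $w=\beta+\beta'$, with $\beta$ local and equal to $w$ near $(x,v)$. Let $\chi(z)$ be a cutoff equal to $1$ at $z(x,v)$. If its support is small enough, then $u$ is in $H^s$ near the projection of $\supp(\chi\beta')$. Hence $I_{\chi\beta}u=\chi I_wu-I_{\chi\beta'}u\in H^{s+1/2}$, and so $I_{\chi\beta}^*I_{\chi\beta}u\in H^{s+1}$. By \eqref{symbol}, this operator is elliptic of order $-1$ at $(x,\xi)$.
\end{proof}

\subsection{H\"ormander spaces}\label{spaces}

Let $e_M$ denote extension by zero. For $s>-1$,
\[
H^{-1/2(s)}(M)=\Lambda_+^{(1/2)}e_MH^{s+1/2}(M),
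\]
where $\Lambda_+^{(1/2)}$ is a classical elliptic $\Psi$DO of order $1/2$ on $S$ that preserves support in $M$ \cite[Section 1]{G}. These spaces decrease with $s$, they equal $H^s_M$ for $-1<s<0$, and their intersection is $d_M^{-1/2}C^\infty(M)$ \cite[Proposition 4.1]{G}. We use the following case of \cite[Theorems 4.2 and 4.4]{G}. As observed in \cite[Section 4]{MNP}, its hypotheses make the type and the factorization index of $P$ equal to $-1/2$.

\begin{Theorem}[Grubb]\label{grubb}
Let $P$ be a classical $\Psi$DO of order $-1$ on $S$ with positive principal symbol. Suppose that its homogeneous symbol terms $p_j$, of degree $-1-j$, satisfy $p_j(x,-\xi)=(-1)^jp_j(x,\xi)$ near $\p M$. Then for $s>-1$ the map $r_MP:H^{-1/2(s)}(M)\to H^{s+1}(M)$ is bounded and Fredholm. If $u\in H^{-1/2}_M$ and $r_MPu\in H^{s+1}(M)$, then $u\in H^{-1/2(s)}(M)$.
\end{Theorem}

If $P$ is also symmetric, the index is zero for all $s\ge-1/2$. Indeed, for $s=-1/2$ we have a symmetric Fredholm map from a space to its dual, so its range is the annihilator of its kernel. By the regularity statement, the kernel is the same for all larger $s$, and the range is its annihilator in $H^{s+1}(M)$.

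Elements of $H^{-1/2(s)}(M)$ can fail to be in $H^s(S)$ only at the conormal bundle $N^*\p M$.

\begin{Lemma}\label{away}
Let $B$ be a $\Psi$DO of order zero on $S$ whose microsupport is disjoint from $N^*\p M$. Then $B:H^{-1/2(s)}(M)\to H^s(S)$ is bounded for all $s\ge-1/2$.
\end{Lemma}

\begin{proof}
Choose finitely many vector fields $V_i$ on $S$, tangent to $\p M$, that span $T_x\p M$ at each $x\in\p M$ and $T_xS$ elsewhere. The operator $L=\sum V_i^2$ is elliptic off $N^*\p M$, and $L^ke_M=e_ML^k$ on $H^{2k}(M)$. Up to a smoothing operator, $B\Lambda_+^{(1/2)}=B_kL^k$ with $B_k$ of order $1/2-2k$. Hence $B\Lambda_+^{(1/2)}e_M:H^{2k}(M)\to H^{2k-1/2}(S)$ is bounded for $k=0,1,\dots$. The lemma follows by interpolation.
\end{proof}

\subsection{Proof of Theorem \ref{inv}}

The main step is the following decomposition.

\begin{Proposition}\label{split}
Let $w$ be a positive weight. Then $N_w=r_MP+T$, where $P$ is symmetric and satisfies the hypotheses of Theorem \ref{grubb}, and $T:H^{-1/2(s)}(M)\to H^{s+1}(M)$ is bounded for all $s\ge-1/2$. In particular $N_w$ maps $d_M^{-1/2}C^\infty(M)$ into $C^\infty(M)$. If $M$ has thin conjugate points, then $T$ is compact for all $s\ge-1/2$.
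\end{Proposition}

\begin{proof}
Let $(\theta_j)$ be a partition of unity on $\R$ with $\supp\theta_j\subset[(j-1)\delta,(j+1)\delta]$, and put $w_j(z,t)=\theta_j(t)w(z,t)$. The symmetric operator $P_0=\sum_{|j-k|\le2}I_{w_j}^*I_{w_k}$ has the form
\[
P_0f(x)=\int_{S_xU}\int A(x,v,t)f(\gamma_{x,v}(t))\,dt\,dv ,
\]
where $A$ is smooth, supported in $|t|\le4\delta$, and $A(x,v,0)=w(x,v)^2$. The computation of \eqref{osc} shows that $P_0$ is a classical $\Psi$DO of order $-1$. Its principal symbol is non-negative, and positive near $M$. For fixed $\xi$, the stationary phase expansion of its symbol at $\sigma\xi$ has the form $|\sigma|^{-1}\sum_j c_j\sigma^{-j}$, with the same $c_j$ for both signs of $\sigma$. This is the parity condition of Theorem \ref{grubb}; compare \cite[Lemma 4.7]{MNP}. We take
\[
P=P_0+(1-\varphi)(1-\Delta_g)^{-1/2}(1-\varphi),
\]
where $\varphi=1$ near $M$ and $\varphi$ is supported where $P_0$ is elliptic.

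What remains is a finite sum of operators $T'=r_MI_\alpha^*I_\beta$, where $\beta$ is local and the $t$-supports of $\alpha$ and $\beta$ are at distance at least $\delta$. We treat one of them.

\emph{Step 1: the boundary.} A geodesic tangent to $\p M$ meets $M$ in one point. All geodesics near the compact set of tangent ones therefore spend time less than $\delta$ in $M$. They cannot meet both $\supp\alpha$ and $\supp\beta$ over $M$, so they do not contribute to $T'$. After multiplying $\beta$ by a function of $z$, we may thus assume that $\beta$ vanishes near all vectors tangent to $\p M$.

The closed cone $\{(x,\xi):\xi\perp v\text{ for some }(x,v)\in\supp\beta\}$ is then disjoint from $N^*\p M$. Choose $B$ as in Lemma \ref{away} and microlocally equal to the identity near this cone. By \eqref{wf}, $I_\beta(1-B)$ is smoothing. Lemmas \ref{egorov} and \ref{away} now show that $T'$ is bounded.

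\emph{Step 2: localisation to conjugate covectors.} Define the closed cones
\[
\Sigma_\beta=\{\kappa(x,v,\xi):(x,v)\in SM\cap\supp\beta,\ 0\ne\xi\perp v\},
\]
$\Sigma_\alpha$ in the same way, and $\Sigma=\Sigma_\alpha\cap\Sigma_\beta$. Choose smooth functions $0\le q_n\le1$ on $T^*\G\setminus0$, homogeneous of degree zero and equal to $1$ near $\Sigma$, that decrease pointwise to the indicator function of $\Sigma$. Let $Q_n$ be a $\Psi$DO with principal symbol $q_n$ that is microlocally the identity near $\Sigma$. We take the kernels of all $Q_n$ to be supported in one compact set.

If $u$ is supported in $M$, then $\WF((1-Q_n)I_\beta u)\subset\Sigma_\beta\setminus\Sigma$, which is disjoint from $\Sigma_\alpha$. By \eqref{wf}, $I_\alpha^*(1-Q_n)I_\beta u$ is smooth near $M$. Hence
\begin{equation}\label{Tn}
T'=r_MI_\alpha^*Q_nI_\beta B+K_n ,
\end{equation}
where $K_n$ takes values in $C^\infty(M)$. By the closed graph theorem and Rellich's lemma, $K_n:H^{-1/2(s)}(M)\to H^{s+1}(M)$ is compact.

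\emph{Step 3: thinness.} The functions
\[
m_n(x,\xi)=\int_{S_xU\cap\xi^\perp}\beta(x,v)^2\,q_n(\kappa(x,v,\xi))^2\,dv
\]
are continuous on the compact cosphere bundle of $S$, and they decrease with $n$. Suppose that $(x,v)\in\supp\beta$ and $\kappa(x,v,\xi)\in\Sigma$. There are no conjugate points within time $2\delta$, so membership in $\Sigma_\beta$ and Lemma \ref{jac} force $x\in M$. Membership in $\Sigma_\alpha$ gives $J_{x,v,\xi}(t)=0$ for some $|t|\ge\delta$ with $\gamma_{x,v}(t)\in M$. Since geodesics do not return to $M$, this means that $v\in Z(x,\xi)$. By thinness, $m_n\to0$ pointwise, and by Dini's theorem the convergence is uniform.

Apply Lemma \ref{egorov} to $R=Q_n^*\Lambda^*\Lambda Q_n$, with $\Lambda$ a fixed elliptic operator of order $s+1/2$. We obtain a $\Psi$DO of order $2s$ whose principal symbol is at most $Cm_n|\xi|^{2s}$, with $C$ independent of $n$. By G\r{a}rding's inequality there are constants $\eta_n\to0$ and $C_n$ such that
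\[
\|Q_nI_\beta f\|_{H^{s+1/2}}\le\eta_n\|f\|_{H^s}+C_n\|f\|_{H^{s-1/2}},\qquad f\in H^s(S).
\]
Let $u_l\to0$ weakly in $H^{-1/2(s)}(M)$, with norms at most $1$. Then $Bu_l$ is bounded in $H^s$ and tends to zero in $H^{s-1/2}$. By \eqref{Tn}, $\limsup_l\|T'u_l\|_{H^{s+1}}\le C\eta_n$ for every $n$. So $T'$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inv}]
By Proposition \ref{split}, $N_w:H^{-1/2(s)}(M)\to H^{s+1}(M)$ is Fredholm of index zero for $s\ge-1/2$. Let $\mathcal K_s$ be its kernel and put $\mathcal K=\mathcal K_{-1/2}\supset\mathcal K_s$. By symmetry, $\mathcal K$ annihilates the range. Since $H^{s+1}(M)$ is dense in $H^{1/2}(M)$, the range has codimension at least $\dim\mathcal K$. As the index is zero, $\mathcal K_s=\mathcal K$, and the range is exactly the annihilator of $\mathcal K$. Intersecting over $s$, we find that $\mathcal K\subset d_M^{-1/2}C^\infty(M)$, and that $N_w$ maps $d_M^{-1/2}C^\infty(M)$ onto the smooth functions orthogonal to $\mathcal K$.

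Let $u\in\mathcal K$. Then $\|I_wu\|^2=\la N_wu,u\ra=0$, and $\WF(u)\subset N^*\p M$ by Lemma \ref{away}. Apply Lemma \ref{visible} with $x\in\p M$ and $v$ tangent to $\p M$. The geodesic meets $M$ only at $x$, so the conormals at $x$ are not in $\WF(u)$ either. Thus $u\in C^\infty(S)$, and injectivity gives $\mathcal K=0$. This proves a) for $s\ge-1/2$. For $-1<s<-1/2$, the map $N_w:H^s_M\to H^{s+1}(M)$ is the transpose of the one with index $-1-s\in(-1/2,0)$, so it is also a homeomorphism.

The upper bound in b) is contained in Lemma \ref{egorov}. The lower bound follows from $\|f\|_{H^{-1/2}}\le C\|N_wf\|_{H^{1/2}}\le C'\|I_wf\|_{L^2_\mu}$.

Part c) follows from b) alone. By \eqref{stab}, $\la I_w\cdot,I_w\cdot\ra$ is an equivalent inner product on $H^{-1/2}_M$. The operator $N_w$ is its Riesz isomorphism onto the dual space $H^{1/2}(M)$, and $\sigma_\psi$ is the dual norm of $\psi$.
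\end{proof}

\subsection{Proof of Theorem \ref{gen}}

The non-trapping metrics with strictly convex boundary form an open set. Near a given one, we extend metrics to $S$ in a continuous way. Put $k=4d$. A \emph{configuration} consists of a point $x\in M$, an orthonormal triple $(v,\xi,e)$ in $T_xM$, and a real polynomial $T$ of degree at most $k$, such that $t_0=T(0)\ne0$ and $\gamma=\gamma_{x,v}$ stays in $M$ between times $0$ and $t_0$. Put
\[
v(\theta)=v\cos\theta+e\sin\theta,\qquad\Phi(t,\theta)=J_{x,v(\theta),\xi}(t),
\]
with $\Phi$ written in coordinates near $\gamma(t_0)$. Call the configuration \emph{degenerate} if
\[
\Phi(T(\theta),\theta)=O(\theta^{k+1}).
\]
This does not depend on the extension of $g$. Let $\mathcal O$ be the set of metrics that have no degenerate configuration.

\emph{$\mathcal O$ is open.} If $\Phi(t_0,0)=0$, then $\p_t\Phi(t_0,0)\ne0$. One component of the equation $\Phi=0$ therefore defines a smooth function $t=t(\theta)$ near $(t_0,0)$, and in a degenerate configuration $T$ is its Taylor polynomial. Moreover $|t_0|$ is bounded above and away from zero, locally uniformly in $g$. This gives the following compactness property: if $g_n\to g$, then any sequence of degenerate configurations of the $g_n$ has a subsequence converging to one of $g$. Openness follows.

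\emph{Metrics in $\mathcal O$ have thin conjugate points.} Suppose that $Z(x,\xi)$ has positive measure. Since $d\ge3$, some great circle of $S_xM\cap\xi^\perp$ contains infinitely many points of $Z(x,\xi)$. Let $v$ be an accumulation point of these, and $e$ a unit tangent to the circle at $v$. There are $0\ne\theta_n\to0$ and $t_n\to t_0\ne0$ with $\Phi(t_n,\theta_n)=0$, and $t_n=t(\theta_n)$ for large $n$. So the zeros of $\Phi(t(\theta),\theta)$ accumulate at $0$, and this function vanishes there to infinite order. We have found a degenerate configuration.

\emph{$\mathcal O$ is dense in each conformal class.} Fix a degenerate configuration of $g$, say with $t_0>0$. Put $J=J_{x,v,\xi}$ and $E=J_{x,v,e}$. Since $\gamma$ is not closed, it has finitely many self-intersections. Choose $t_*\in(0,t_0)$ such that $\gamma(t_*)$ is visited only once and $J(t_*),E(t_*)\ne0$. Let $(s,y)$ be Fermi coordinates near $\gamma(t_*)$. For $0\le j\le k$, let $\varphi$ be supported near $\gamma(t_*)$ and satisfy, for small $y$,
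\[
\varphi(s,y)=\frac1{(j+2)!}\,B_s(y,\dots,y),
\]
where $B_s$ is a symmetric $(j+2)$-linear form on $\dot\gamma(s)^\perp$.

The geodesics of $e^{2\lambda\varphi}g$ solve $\nabla_{\dot c}\dot c=\lambda(|\dot c|^2\nabla\varphi-2d\varphi(\dot c)\dot c)$. Let $c$ be the one starting at $x$ with velocity $v(\theta)+\sigma\xi$, so that $\Phi=\p_\sigma c|_{\sigma=0}$. For $\lambda=0$ its $y$-coordinate is $\theta E+\sigma J+O(\theta^2+\sigma^2)$. Hence $\nabla\varphi$ vanishes to order $j+1$ in $(\theta,\sigma)$ along $c$, and $d\varphi(\dot c)$ vanishes to order $j+2$. It follows that $\p_\lambda c|_{\lambda=0}$ vanishes to order $j+1$. Its coefficient $X$ of $\theta^j\sigma$ solves
\[
X''+R(X,\dot\gamma)\dot\gamma=\frac1{j!}B_s(E,\dots,E,J,\cdot),\qquad X(0)=X'(0)=0,
\]
where $R$ is the curvature tensor. Therefore
\begin{equation}\label{tri}
\p_\lambda\Phi(T(\theta),\theta)|_{\lambda=0}=\theta^jX(t_0)+O(\theta^{j+1}).
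\end{equation}
The map $B_s\mapsto B_s(E,\dots,E,J,\cdot)$ is onto, because its transpose is multiplication by the non-zero element $E^jJ$ of the symmetric algebra. So the right-hand side of the equation for $X$ can be any normal field supported near $t_*$. We can then take for $X$ any normal Jacobi field multiplied by a cutoff that rises from $0$ to $1$ near $t_*$. Thus $X(t_0)$ can be any normal vector. By the triangular form of \eqref{tri}, the differential of the $k$-jet of $\Phi(T(\theta),\theta)$ with respect to the conformal factor has rank at least $(k+1)(d-1)\ge2(k+1)$.

The degenerate configurations of $g$ form a compact set. Hence one finite family $g_\lambda=\exp(2\sum_{l=1}^n\lambda_l\varphi_l)g$ achieves this rank at all of them; orthonormal triples for different $\lambda$ are identified by rescaling. If $x$ is allowed to vary in $S$, configurations depend on $4d-6+(k+1)$ parameters. By the compactness property, the pairs consisting of a small $\lambda$ and a degenerate configuration of $g_\lambda$ lie in finitely many submanifolds of dimension
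\[
n+4d-6+(k+1)-2(k+1)<n .
\]
Their projections to $\R^n$ are null sets. So $g_\lambda\in\mathcal O$ for almost every small $\lambda$.\qed

\subsection{Proof of Theorem \ref{convex}a)}

We prove slightly more, for use in part b). The argument is layer stripping as in \cite{UV}, applied first to singularities and then to supports. We use the following local theorem \cite[Theorem 1.3]{PSUZ}; see also \cite{UV} and its appendix. Let $d\ge3$, let $p$ be a strictly convex boundary point, and let the weight be smooth and non-vanishing. Then $p$ has arbitrarily small neighbourhoods $O$ such that a function vanishes in $O$ whenever its weighted integrals vanish over all geodesic segments in $O$ with endpoints on the boundary.

\begin{Lemma}\label{layer}
Let $d\ge3$, let $\rho$ be strictly convex on $M$, and let $w$ be a weight that is positive on $\{(x,v)\in SM:d\rho(v)=0\}$. Then \eqref{stab} holds.
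\end{Lemma}

\begin{proof}
We may assume that $\rho$ is strictly convex on $M_1$. Let $u$ be a distribution supported in $M$ with $I_wu\in H^{s+1/2}$. We claim that $u\in H^s$. If not, choose $(x,\xi)$ in the $H^s$ wave front set of $u$ with $\rho(x)$ maximal. Since $d\ge3$, there is a unit vector $v\perp\xi$ with $d\rho(v)=0$. Then $\rho(\gamma_{x,v}(t))>\rho(x)$ for $t\ne0$, and Lemma \ref{visible} gives a contradiction.

It follows that the Banach space $\{u\in H^{-1}_M:I_wu\in L^2\}$ equals $H^{-1/2}_M$. By the open mapping theorem,
\[
\|u\|_{H^{-1/2}}\le C\big(\|I_wu\|_{L^2}+\|u\|_{H^{-1}}\big).
\]
The usual compactness argument removes the last term, provided that $I_w$ is injective.

Suppose that $I_wu=0$ and $u\ne0$. By the claim, $u\in C^\infty(S)$. Let $p$ maximise $\rho$ on $\supp u$. Then $d\rho(p)\ne0$, since otherwise $p$ would be an isolated point of $\supp u$. So $\{\rho\le\rho(p)\}$ has strictly convex boundary at $p$. Consider the geodesic segments near $p$ with endpoints on that boundary. Their continuations miss $\supp u$, so the weighted integrals of $u$ over them vanish. They are almost tangent to the level set, and hence only involve $w$ on a set where it agrees with a fixed positive weight. The local theorem gives $u=0$ near $p$, a contradiction.
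\end{proof}

Since c) follows from \eqref{stab}, this proves Theorem \ref{convex}a).

\subsection{Proof of Theorem \ref{convex}b)}

We first construct a non-negative weight $w_0$ and a very singular distribution $u$ such that $I_{w_0}^*I_{w_0}u$ is smooth. Duality then provides $\psi$, and an argument with subharmonic functions transfers the failure of regularity to positive weights.

\medskip
\emph{Step 1: three lenses.} Write $x=(x',r)\in\R^{d-1}\times\R$ and $H=\{r=0\}$. Let $p_1,p_2,p_3\in H$ be the vertices of an equilateral triangle centred at $0$, with $|p_i|=1/2$ and indices taken modulo $3$. Let $\ell_i$ be the line from $p_i$ to $p_{i+1}$, with unit direction $e_i$. The coordinate $s=x'\cdot e_i$ equals $-L$ at $p_i$ and $L$ at $p_{i+1}$, where $L=\sqrt3/4$.

Choose a smooth function $j_0(s)$ that is positive on $(-L,L)$, equal to $s+L$ for $s\le-L/3$, and equal to $2(L-s)$ for $s\ge L/3$. Then $k_0=-j_0''/j_0$ is smooth and supported in $[-L/3,L/3]$. The middle third of each side of the triangle misses the other two lines. So there is a smooth symmetric $2$-tensor $K$ on $H$ that equals $k_0(x'\cdot e_i)(e_i\cdot dx')^2$ near $\ell_i$, for each $i$. On a neighbourhood of the unit ball $M$ put
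\[
g=dr^2+|dx'|^2-\vartheta(r)K ,
\]
where $\vartheta(r)=r^2$ near $0$. We take $\|\vartheta\|_{C^1}$ so small that $g$ is a metric and $\rho=|x|^2$ is strictly convex. Then $M$ is non-trapping with strictly convex boundary, and $H$ is flat and totally geodesic.

Along the line $x'+tv$ in $H$, the field $j(t)\p_r$ is a Jacobi field if and only if
\begin{equation}\label{hill}
j''+K(v,v)j=0 .
\end{equation}
Let $j$ be the solution with $j(0)=0$ and $j'(0)=1$. If $j(t)=0$ for some $t\ne0$, we call $(x'+tv,v)$ a \emph{partner} of $(x',v)$, with \emph{magnification} $q=j'(t)$. Being partners is a symmetric relation.

On lines close to $\ell_i$, equation \eqref{hill} reads $j_{ss}+k_0j=0$, whatever the direction of the line. Hence each vector of $SH$ near $(p_i,e_i)$ has exactly one partner, which is near $(p_{i+1},e_i)$, and conversely. The magnification is negative in both cases. If the first vector has $s=-L+\sigma$, then constancy of the Wronskian shows that its partner has
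\begin{equation}\label{lens}
s=L+\sigma/4+O(\sigma^2),\qquad q=-2+O(\sigma).
\end{equation}

\medskip
\emph{Step 2: the form of the weight.} Let $\beta(x,v)=b(d\rho(v))$, where $b\ge0$ is smooth, $b(0)>0$, and $b$ is supported near $0$. By strict convexity, each geodesic meets $\supp\beta$ only during a short time interval. On $\ell_i$ this happens near the midpoint of the side. Let $\alpha_1\ge0$ be a smooth function on $SM$ that equals $1$ near the six vectors $(p_i,e_i)$, $(p_{i+1},e_i)$ and is supported close to them. If the supports of $b$ and $\alpha_1$ are small enough, then:
\begin{itemize}
\item[(A)] $\supp\alpha_1$ and $\supp\beta$ are disjoint, and no vector in $SH\cap\supp\beta$ has a partner in $\supp\alpha_1\cup\supp\beta$;
\item[(B)] no geodesic meets $\supp\alpha_1\cup\supp\beta$ both over $\{|x|\le0.6\}$ and over $\{|x|\ge0.9\}$.
\end{itemize}
For a still smaller $\eta>0$, let $\chi\ge0$ be a smooth function on $H$ that is positive exactly on the three open balls of radius $\eta$ about the points $p_i$. Put $\alpha=\chi(x')\alpha_1$ and
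\[
w_0=\alpha+m(x)\beta ,
\]
with a smooth function $m>0$ to be chosen. Lemma \ref{layer} applies to $w_0$ for every such $m$.

\medskip
\emph{Step 3: singularities along $H$.} Let $\lambda<-2$ be irrational, and let $E_\lambda$ be the homogeneous distribution $|r|^\lambda\sgn r$. On homogeneous distributions of non-integer degree, the Fourier multiplier $|D_r|^{-1}$ is injective, raises the degree by one and preserves parity. Hence, for $k=0,1,\dots$,
\[
2\pi|D_r|^{-1}(r^kE_\lambda)=c_k\,r^kE_{\lambda+1},\qquad c_k=c_0\,\frac{\lambda+1}{\lambda+k+1},\qquad c_0\in\R\setminus\{0\}.
\]
The value of $c_k$ is found by differentiating $k$ times. Since $\lambda$ is irrational, $c_0+c_k\ne0$.

Let $w',w''$ be weights and $h\in C_c^\infty(H)$. We claim that, near $M$, the distribution $I_{w'}^*I_{w''}(h\,r^kE_\lambda)$ is smooth off $H$ and has an expansion $\sum_{l\ge k}n_l(x')r^lE_{\lambda+1}$, with remainders of increasing smoothness, in which
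\begin{equation}\label{lead}
n_k(x')=c_k\int_{S_{x'}H}\ \sum_{t:\,j(t)=0}w'(x',v)\,w''(x'+tv,v)\,h(x'+tv)\;q^{-k}|q|^{-\lambda-2}\sgn q\ dv .
\end{equation}
The sum includes $t=0$, where $q=1$. Moreover, every $n_l$ depends only on the amplitude $w'w''h$ near the points that occur in \eqref{lead}.

To see this, let $R(x,v,t)$ be the $r$-coordinate of $\gamma_{x,v}(t)$. We have to integrate a smooth amplitude times $R^kE_\lambda(R)$ over $(v,t)$. Points where $R\ne0$ or $d_{v,t}R\ne0$ contribute smooth functions of $x$. If $R=\p_tR=0$, then the geodesic lies in $H$. Near such points write $v=(v',\theta)$, with $\theta=dr(v)$ and $v'\in S^{d-2}$. Then
\[
R=\tilde j(t)\,r+j(t)\,\theta+O(r^2+\theta^2),
\]
where $\tilde j$ solves \eqref{hill} with $\tilde j(0)=1$ and $\tilde j'(0)=0$. So only the points with $r=\theta=j(t)=0$ remain. There $R$ has a non-degenerate critical point in $(\theta,t)$, with Hessian determinant $-q^2$, and $\tilde j(t)=1/q$ by the Wronskian identity. For nearby $(x,v')$ the critical value is $R_0=r(1/q+O(r))$.

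Write $R^kE_\lambda(R)$ as a Fourier integral with frequency $\sigma$, and apply stationary phase in $(\theta,t)$. As the signature is zero, the expansion
\[
e^{i\sigma R_0}\,\frac{2\pi}{|\sigma|}\sum_{l\ge0}\sigma^{-l}\varphi_l(x,v')
\]
has the same coefficients for both signs of $\sigma$. At $r=0$, $\varphi_0$ is the amplitude divided by $|q|$. The $l$-th term yields a multiple of $\varphi_lR_0^{k+l}E_{\lambda+1}(R_0)$, which is a smooth function times $r^{k+l}E_{\lambda+1}(r)$. For $l=0$ the constant is $c_k$. Integration over $v'$ proves the claim.

\medskip
\emph{Step 4: cancelling all terms.} We look for
\[
u=h(x)E_\lambda(r),\qquad h\sim\sum_kh_k(x')r^k,\qquad m\sim\sum_km_k(x')r^k,
\]
with $h_0=\chi$ and $\supp h_k\subset\supp\chi$, such that all coefficients $n_k$ of $I_{w_0}^*I_{w_0}u$ vanish. Define functions on $H$ by
\[
W_\alpha=\int_{S_{x'}H}\alpha^2\,dv,\qquad W_\beta=\int_{S_{x'}H}\beta^2\,dv>0,\qquad D=W_\alpha+m_0^2W_\beta .
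\]
Writing $(y,v)$ for the partner of $(x',v)\in\supp\alpha_1$, put
\[
\mathcal L_kf(x')=\int_{S_{x'}H}\alpha_1(x',v)\,\alpha(y,v)\,f(y)\,q^{-k}|q|^{-\lambda-2}\,dv .
\]
By (A) and \eqref{lead}, and because $q<0$ for these partners,
\[
n_0=c_0\,\chi\,(D-\mathcal L_0\chi).
\]

Let $|x'-p_i|\le\eta$. Let $y$ be the point of $\ell_i$ whose $s$-coordinate is the one in \eqref{lens}, and let $v$ be the direction from $x'$ to $y$. Then $(y,v)$ is the partner of $(x',v)$. For small $\eta$ we have $|y-p_{i+1}|<\eta$, so that $\chi(y)>0$, and $\alpha_1=1$ at both vectors. Also $|q|\ge3/2$ for all directions near $e_i$. By compactness,
\[
\mathcal L_0\chi\ge c\,(3/2)^{-\lambda-2}\quad\text{on }\supp\chi,
\]
with $c>0$ independent of $\lambda$. Fix $\lambda$ so negative that $\mathcal L_0\chi>W_\alpha$ on $\supp\chi$. We can then choose a smooth $m_0>0$ with $D=\mathcal L_0\chi$ on $\supp\chi$. This gives $n_0=0$.

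Let $k\ge1$, and suppose that the terms of $h$ and $m$ of order less than $k$ have been chosen so that $n_0=\dots=n_{k-1}=0$. Let $n_k^\circ$ be the next coefficient when $h_k=m_k=0$. It is supported in $\supp\chi$. Indeed, near any other $x'$, the factor $h$ vanishes in the term with $t=0$, and by (A) the terms with $t\ne0$ contain the factor $\alpha(x,v)$, which vanishes too.

Adding $h_kr^k$ to $h$ and $m_kr^k$ to $m$ leaves $n_0,\dots,n_{k-1}$ unchanged. By \eqref{lead} and (A), it gives
\[
n_k=n_k^\circ+c_k\,(Dh_k-\chi\,\mathcal L_kh_k)+(c_0+c_k)\,m_0W_\beta\,\chi\,m_k .
\]
In the last term, $c_0$ comes from the change of weight in $I_{w_0}^*$ and $c_k$ from the change in $I_{w_0}$. We obtain $n_k=0$ by taking
\[
h_k=-\frac{n_k^\circ}{c_kD},\qquad m_k=\frac{c_k\,\mathcal L_kh_k}{(c_0+c_k)\,m_0W_\beta}.
\]
Borel's lemma provides smooth functions $m>0$ and $h$ with these Taylor series and with $\supp h\subset\{|x|<0.6\}$. Put $\tilde N=I_{w_0}^*I_{w_0}$. Then $\tilde Nu$ is smooth near $M$, whereas $u\notin H^{-1/2}$ because $\lambda<-2$.

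\medskip
\emph{Step 5: duality.} By Lemma \ref{layer}, $N_{w_0}:H^{-1/2}_M\to H^{1/2}(M)$ is invertible. Let $f=N_{w_0}^{-1}r_M\tilde Nu$. Then $u\ne f$ in $\Mi$, so there is $\psi\in C_c^\infty(\Mi)$ with $\la u-f,\psi\ra\ne0$.

Suppose that $\tilde\psi=N_{w_0}^{-1}\psi$ were smooth in $\Mi$. Write $\tilde\psi=\psi_1+\psi_2$, with $\psi_1\in C_c^\infty(\Mi)$ and $\psi_2$ supported in $\{|x|>0.9\}$. By (B), $\tilde N\psi_2=0$ near $\supp u$ and $\tilde Nu=0$ near $\supp\psi_2$. Hence
\[
\la u,\psi\ra=\la u,\tilde N\psi_1\ra=\la\tilde Nu,\psi_1\ra=\la N_{w_0}f,\tilde\psi\ra=\la f,\psi\ra ,
\]
a contradiction. So $\varphi N_{w_0}^{-1}\psi$ is not smooth for some $\varphi\in C_c^\infty(\Mi)$.

\medskip
\emph{Step 6: positive weights.} Let $w_1$ be any positive weight, and put $w_t=(1-t)w_0+tw_1$. This weight is positive for $0<t\le1$. The operator $N_{w_t}:H^{-1/2}_M\to H^{1/2}(M)$ is a quadratic polynomial in $t$, and by Lemma \ref{layer} it is invertible for $t\in[0,1]$. Hence $f_t=\varphi N_{w_t}^{-1}\psi$ extends holomorphically, with values in $H^{-1/2}$, to a neighbourhood of the closure of an open rectangle $\Omega\subset\mathbb C$ containing $[0,1]$.

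By Step 5 there are $C$ and $\xi_n\to\infty$ with $|\hat f_0(\xi_n)|\ge|\xi_n|^{-C}$. The functions
\[
U_n(t)=\frac{\log|\hat f_t(\xi_n)|}{\log|\xi_n|}
\]
are subharmonic near $\overline\Omega$ and satisfy $U_n(0)\ge-C$. For large $n$ they are at most $1$ on $\overline\Omega$, since $|\hat f_t(\xi)|\le C'|\xi|^{1/2}$ for $|\xi|\ge1$.

Suppose that $f_t$ were smooth for all $t$ in an interval $[t_1,t_2]\subset(0,1)$, with $t_1<t_2$. Then $U_n\to-\infty$ pointwise on this interval. Let $\omega$ be the harmonic measure of $\Omega\setminus[t_1,t_2]$ at $0$. It gives positive mass to $[t_1,t_2]$, so by Fatou's lemma
\[
-C\le U_n(0)\le\int U_n\,d\omega\to-\infty ,
\]
which is impossible. Hence $N_{w_t}^{-1}\psi$ fails to be smooth in $\Mi$ for a dense set of $t\in(0,1)$. Since $w_t\to w_1$ in $C^\infty$ as $t\to1$, the proof is complete.\qed

\subsection{Proof of Proposition \ref{flat}}

If $a$ vanishes to infinite order at $\p M$, then $I_a=I_w$ for a positive weight $w$, and Proposition \ref{split} applies. Otherwise $a=d_M^ka_k$ for some $k\ge0$, with $a_k$ smooth and $a_k(x_0)\ne0$ at some $x_0\in\p M$. Extend $a$ smoothly, and extend $d_M$ as the signed distance.

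Along a geodesic $z$ that is almost tangent to $\p M$, the function $d_M$ has a non-degenerate maximum $\varrho(z)$. By the Morse lemma there is a smooth increasing parameter $y$ along the geodesic with $d_M=\varrho-y^2$. The part of the geodesic in $M$ is $|y|\le\sqrt\varrho$. Let $A(z,y)$ be the integral of $a$ along the geodesic from parameter $0$ to parameter $y$, and put $A_\pm=A(z,\pm\sqrt\varrho)$. The attenuation factor is $e^{A-A_-}$, and
\[
I_a(d_M^{-1/2})=e^{-A_-}h,\qquad h(z)=\int_{-1}^1\big(e^A\p_yt\big)(z,\sqrt\varrho\,s)\,\frac{ds}{\sqrt{1-s^2}}>0 .
\]
A smooth even function of $\sqrt\varrho$ is smooth in $\varrho$. So $h$ and $A_++A_-$ are smooth in $z$ up to $\varrho=0$. In the same way $A_+-A_-=\varrho^{k+1/2}h_1$ with $h_1$ smooth. At $\varrho=0$, $h_1$ is a positive multiple of the value of $a_k$ at the point of tangency.

The almost tangent directions contribute to $I_a^*I_a(d_M^{-1/2})(x)$ the integral over $v$ of
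\[
e^{A-2A_-}h=e^{A-A_+-A_-}\,h\,\big(\cosh(A_+-A_-)+\sinh(A_+-A_-)\big).
\]
The term with $\cosh$ is smooth. So is the contribution of the other directions, whose geodesics meet $\p M$ transversally. For $x$ near $x_0$ we may use $(v',y)$, with $v'\in S^{d-2}$, as coordinates for the almost tangent directions in $S_xM$. Up to a smooth function we are left with
\[
\iint\big(d_M(x)+y^2\big)^{k+1/2}\,c(x,v',y)\,dy\,dv',
\]
where $c$ is smooth and compactly supported in $y$, and $c(x_0,v',0)$ is non-zero with the sign of $a_k(x_0)$. The normal derivative of order $k+1$ equals a positive constant times $\iint(d_M+y^2)^{-1/2}c\,dy\,dv'$, plus a bounded term. It diverges logarithmically as $x\to x_0$.\qed

\end{document}
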